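\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ft}{\widetilde{F}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Characterization of\\ Abstract Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A function $F$ that satisfies the chain rule, for a commutative, idempotent monoid acting additively on an abelian group, gives rise to information diagrams called $F$-diagrams.
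  Lang, de Mulatier, Quax, and Forr\'e showed that finitely many elements of the monoid form an $F$-Markov random field for a graph exactly when their $F$-diagram vanishes on all atoms whose vertex sets are disconnected.

  We prove this theorem in its full generality from one summation formula, by considering a smallest disconnected atom that does not vanish.
  The proof needs no separoid axioms, mutual independences, dual total correlation, or subset determination.
  It applies to every group-valued function on the subsets of a finite set that is zero on the empty set.
  It therefore also proves the classical characterization for finite-valued random variables with a fixed distribution, and its analogue for functions that satisfy the chain rule without a monoid action.
\end{abstract}

\section{Introduction}\label{sec:introduction}

An information diagram splits the joint entropy of $n$ random variables into atoms, one for each nonempty set of variables \citep{Hu1962,Yeung1991}.
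Graphical structure can be read off from these atoms: the variables form a Markov random field if and only if every atom with a disconnected vertex set has value zero.
This is due to \citet{Kawabata1992} for Markov chains and to \citet{Yeung2002} for general graphs.
It has been developed further by \citet{Yeung2019} and, for polymatroids, by \citet{Chan2020}, and it plays a role in the recent work of \citet{Ke2026} on the Shannon cone.

\citet{Lang2025} constructed such diagrams for any function $F$ that satisfies the chain rule with respect to an additive action of a commutative, idempotent monoid on an abelian group.
The main theorem of \citet{Lang2026} carries the characterization of Markov random fields over to this setting.
Its proof, the only one we know of, follows the route of \citet{Yeung2002}: it first characterizes full conditional mutual independences and then expresses the Markov property through them.
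Since a general abelian group has no order, the inequalities of the classical proof are replaced by a new tool, subset determination.

In this work, we prove the theorem directly.
Every independence demanded by the graph says that a certain sum of disconnected atoms is zero.
Conversely, every disconnected atom occurs in such a sum in which all other atoms have smaller vertex sets.
The linear system is thus triangular, and the theorem follows.

Triangularity arguments of this kind are old.
They show that disconnected clusters have weight zero in linked-cluster expansions \citep[see][Section~2.2]{Tang2013}, and the same principle makes the dividends of disconnected coalitions vanish in graph-restricted games \citep{Owen1986}.
The proof of the Hammersley--Clifford theorem by M\"obius inversion \citep{Grimmett1973} is a close relative.
Our contribution is the observation that this principle alone proves the abstract theorem, and that the monoid action can then be dropped.

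\subsection*{Notation}

We write $[n] = \{1, \dots, n\}$.
A set \emph{meets} another set if their intersection is nonempty, and \emph{misses} it otherwise.
For elements $X_1, \dots, X_n$ of a commutative, idempotent monoid and $A \subseteq [n]$, we write $X_A$ for the product of the $X_a$ with $a \in A$.
Thus $X_\emptyset = \one$ and $X_A X_B = X_{A \cup B}$.

\section{Background and Outline}\label{sec:background}

In this section, we give the definitions needed to state the theorem.
Section~\ref{sec:diagrams} constructs $F$-diagrams, Section~\ref{sec:graphs} fixes the graph terminology, and Section~\ref{sec:statement} contains the statement and an outline of what follows.

\subsection{The Chain Rule and $F$-Diagrams}\label{sec:diagrams}

Let $M$ be a commutative, idempotent monoid that acts additively on an abelian group $G$.
This means that $\one.g = g$, $X.(Y.g) = (XY).g$, and $X.(g + g') = X.g + X.g'$ for all $X, Y \in M$ and $g, g' \in G$.
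Let $F \colon M \to G$ satisfy the \emph{chain rule}
\begin{equation}\label{eq:chain}
  F(XY) = F(X) + X.F(Y) \qquad \text{for all } X, Y \in M.
\end{equation}
The case $X = Y = \one$ gives $F(\one) = 0$.
The analogue of mutual information is
\begin{equation*}
  F(X;Y) \coloneqq F(X) - Y.F(X).
\end{equation*}
The following standard form of M\"obius inversion serves only to define the diagram.

\begin{lemma}[Values of Atoms]\label{lem:atoms}
  Let $h \colon 2^{[n]} \to G$ satisfy $h(\emptyset) = 0$.
  There are unique elements $\mu(W) \in G$, indexed by the nonempty sets $W \subseteq [n]$, such that
  \begin{equation}\label{eq:atoms}
    h(L) = \sum_{W \text{ meets } L} \mu(W) \qquad \text{for all } L \subseteq [n].
  \end{equation}
\end{lemma}

\begin{proof}
  The system~\eqref{eq:atoms} is equivalent to
  \begin{equation}\label{eq:triangular}
    \sum_{\emptyset \neq U \subseteq W} \mu(U) = h([n]) - h([n] \setminus W) \qquad \text{for all } W \subseteq [n].
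  \end{equation}
  Indeed, the equation for a set in either system is obtained from the other system by subtracting the equation for the complementary set from the one for $[n]$.
  Equation~\eqref{eq:triangular} is trivial for $W = \emptyset$, and otherwise prescribes $\mu(W)$ in terms of the values on proper subsets of $W$.
  Hence there is exactly one solution.
\end{proof}

\begin{definition}[$F$-Diagram]\label{def:diagram}
  Fix $X_1, \dots, X_n \in M$.
  Their \emph{$F$-diagram} has one \emph{atom} $p_W$ for each nonempty $W \subseteq [n]$.
  The value of this atom is $\Ft(p_W) \coloneqq \mu(W)$, where $\mu$ belongs to the function $h(L) = F(X_L)$.
\end{definition}

\citet[Theorem~2.8]{Lang2026} introduce $\Ft$ as a measure on the set of atoms that satisfies the identities of the generalized Hu theorem.
Equation~\eqref{eq:atoms} is among these identities, namely the unconditional one of degree one.
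By uniqueness, their $\Ft$ is the same as ours.

\subsection{Graph Terminology}\label{sec:graphs}

Let $\Gr$ be a simple undirected graph with vertex set $[n]$.
For pairwise disjoint $A, B, C \subseteq [n]$, we say that $C$ \emph{separates} $A$ from $B$ if no walk from a vertex of $A$ to a vertex of $B$ avoids $C$.
A set $W \subseteq [n]$, and with it the atom $p_W$, is \emph{disconnected} if $W$ contains two vertices that are not joined by a walk inside $W$.

\subsection{The Characterization and an Outline of the Coming Sections}\label{sec:statement}

\begin{definition}[$F$-Markov Random Field]\label{def:mrf}
  Elements $X_1, \dots, X_n \in M$ form an \emph{$F$-Markov random field} with respect to $\Gr$ if $X_C.F(X_A; X_B) = 0$ whenever $C$ separates $A$ from $B$.
\end{definition}

\begin{theorem}[{\citealp[Theorem~2.21]{Lang2026}}]\label{thm:main}
  Let a commutative, idempotent monoid $M$ act additively on an abelian group $G$, and let $F \colon M \to G$ satisfy the chain rule~\eqref{eq:chain}.
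  For any $X_1, \dots, X_n \in M$ and any graph $\Gr$ on $[n]$, the following are equivalent:
  \begin{enumerate}
    \item $X_1, \dots, X_n$ form an $F$-Markov random field with respect to $\Gr$;
    \item $\Ft(p_W) = 0$ for every disconnected $W \subseteq [n]$.
  \end{enumerate}
\end{theorem}

We prove this in Section~\ref{sec:proof}.
The remainder of the paper is not needed for the proof.
Section~\ref{sec:fcmi} applies the same idea to mutual independences, Section~\ref{sec:no_action} removes the monoid action, and Section~\ref{sec:discussion} compares the argument with earlier ones.

\section{Characterizing $F$-Markov Random Fields}\label{sec:characterizing}

Throughout this section, $M$, $G$, $F$, and $X_1, \dots, X_n$ are as in Theorem~\ref{thm:main}.

\subsection{Proof of the Characterization}\label{sec:proof}

We begin with the degree-two case of Hu's theorem \citep{Hu1962,Lang2025}.

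\begin{lemma}[Sum Formula]\label{lem:sum}
  For all $A, B, C \subseteq [n]$, not necessarily disjoint,
  \begin{equation}\label{eq:sum}
    X_C.F(X_A; X_B) = \sum_{\substack{U \text{ meets } A \text{ and } B, \\ U \text{ misses } C}} \Ft(p_U).
  \end{equation}
\end{lemma}

\begin{proof}
  By the chain rule, $X_C.F(X_A) = F(X_{A \cup C}) - F(X_C)$.
  By Equation~\eqref{eq:atoms}, this is the sum of $\Ft(p_U)$ over all $U$ that meet $A$ and miss $C$.
  In
  \begin{equation*}
    X_C.F(X_A; X_B) = X_C.F(X_A) - X_{B \cup C}.F(X_A),
  \end{equation*}
  the second term therefore cancels exactly those $U$ that also miss $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  If $C$ separates $A$ from $B$, then every $U$ in the sum~\eqref{eq:sum} is disconnected: it contains a vertex of $A$ and a vertex of $B$, and a walk between them inside $U$ would avoid $C$.
  Thus 2 implies 1.

  Now assume 1, and suppose that $W$ is a smallest disconnected set with $\Ft(p_W) \neq 0$.
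  Choose $a, b \in W$ that are not joined by a walk inside $W$.
  Then $C \coloneqq [n] \setminus W$ separates $\{a\}$ from $\{b\}$, and so
  \begin{equation*}
    0 = X_C.F(X_a; X_b) = \sum_{\{a,b\} \subseteq U \subseteq W} \Ft(p_U).
  \end{equation*}
  All these $U$ are disconnected by the first paragraph.
  By minimality, every term with $U \neq W$ is zero.
  Hence $\Ft(p_W) = 0$, a contradiction.
\end{proof}

\begin{remark}\label{rem:one_each}
  The second half of the proof needs just one independence for each disconnected $W$.
  In place of $\{a\}$ and $\{b\}$, one may take any disjoint nonempty $A, B \subseteq W$ that are separated by $[n] \setminus W$.
  The sum then still consists of $W$ and of smaller disconnected sets.
  In particular, we can take $A \cup B = W$.
  So Definition~\ref{def:mrf} is unchanged if it is imposed only for singletons $A$ and $B$, or only for triples $A, B, C$ that partition $[n]$.
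\end{remark}

\subsection{Full Conditional Mutual $F$-Independences}\label{sec:fcmi}

The original proof of Theorem~\ref{thm:main} rests on the following equivalence \citep[Theorem~4.21, statements 1 and 4]{Lang2026}.
We did not use it, but it follows from the same argument.

\begin{proposition}[Mutual Independences]\label{pro:fcmi}
  Let $J, L_1, \dots, L_q$, with $q \geq 2$, be pairwise disjoint sets with union $[n]$, and put $L_i' \coloneqq \bigcup_{k \neq i} L_k$.
  The following are equivalent:
  \begin{enumerate}
    \item $X_J.F(X_{L_i}; X_{L_i'}) = 0$ for $i = 1, \dots, q$;
    \item $\Ft(p_W) = 0$ for every $W$ that misses $J$ and meets at least two of the $L_i$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Lemma~\ref{lem:sum} shows that 2 implies 1.
  Assume 1, and let $W$ be a smallest counterexample to 2.
  Choose $i$ such that $W$ meets $L_i$ and $L_i'$, and put $C \coloneqq [n] \setminus W \supseteq J$.
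  Acting with $X_C$ on the $i$th equation gives
  \begin{equation}\label{eq:more_conditioning}
    X_C.F(X_{L_i}; X_{L_i'}) = 0.
  \end{equation}
  By Lemma~\ref{lem:sum}, the left-hand side is the sum of $\Ft(p_U)$ over the $U \subseteq W$ that meet $L_i$ and $L_i'$.
  By minimality, it equals $\Ft(p_W)$, a contradiction.
\end{proof}

\section{Markov Random Fields without a Monoid Action}\label{sec:no_action}

In this section, we extend Theorem~\ref{thm:main} to set functions and deduce two further characterizations.
For $h \colon 2^{[n]} \to G$ and $A, B, C \subseteq [n]$, set
\begin{equation*}
  h(A; B \mid C) \coloneqq \big[h(A \cup C) - h(C)\big] - \big[h(A \cup B \cup C) - h(B \cup C)\big].
\end{equation*}
This expression is symmetric in $A$ and $B$.

\begin{theorem}[Characterization for Set Functions]\label{thm:set_functions}
  Let $G$ be an abelian group, let $h \colon 2^{[n]} \to G$ satisfy $h(\emptyset) = 0$, and let $\mu$ be as in Lemma~\ref{lem:atoms}.
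  For any graph $\Gr$ on $[n]$, the following are equivalent:
  \begin{enumerate}
    \item $h(A; B \mid C) = 0$ whenever $C$ separates $A$ from $B$;
    \item $\mu(W) = 0$ for every disconnected $W \subseteq [n]$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  By Equation~\eqref{eq:atoms}, the first bracket in $h(A; B \mid C)$ sums $\mu(U)$ over the $U$ that meet $A$ and miss $C$.
  The second sums over those among them that also miss $B$.
  So Equation~\eqref{eq:sum} holds with $h(A; B \mid C)$ on the left and $\mu(U)$ on the right.
  The proof of Theorem~\ref{thm:main} uses no other property of $F$.
\end{proof}

\begin{corollary}[\citealp{Yeung2002}]\label{cor:yeung}
  Finite-valued random variables $X_1, \dots, X_n$ with a fixed joint distribution form a Markov random field with respect to $\Gr$, in the sense of the global Markov property, if and only if their information diagram vanishes on all disconnected atoms.
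\end{corollary}

\begin{proof}
  Let $h(L)$ be the Shannon entropy of $(X_i)_{i \in L}$, so that $\mu$ is the information diagram.
  Then $h(A; B \mid C)$ is the conditional mutual information, which is zero exactly when $X_A$ and $X_B$ are independent given $X_C$ \citep[Section~2.6]{Cover2006}.
  Apply Theorem~\ref{thm:set_functions}.
\end{proof}

Next, let $M$ be a commutative, idempotent monoid and $G$ an abelian group, with no action given.
Let $K \colon M \times M \to G$ satisfy $K(XY) = K(X) + K(Y \mid X)$ for all $X, Y \in M$, where $K(X) \coloneqq K(X \mid \one)$.
Put $K(X; Y \mid Z) \coloneqq K(X \mid Z) - K(X \mid YZ)$.
Again $K(\one) = 0$, so Lemma~\ref{lem:atoms} for $h(L) = K(X_L)$ defines the $K$-diagram of $X_1, \dots, X_n \in M$.

\citet[Section~6.2]{Lang2026} ask whether $K$-diagrams characterize Markov random fields and mutual independences, provided that the relation $K(X; Y \mid Z) = 0$ satisfies the separoid axioms.
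They do, and for Markov random fields the proviso is unnecessary.

\begin{corollary}[$K$-Diagrams]\label{cor:K}
  For $K$ as above, Theorem~\ref{thm:main} holds with $K(X_A; X_B \mid X_C)$ in place of $X_C.F(X_A; X_B)$ and the $K$-diagram in place of $\Ft$.
  Proposition~\ref{pro:fcmi} holds as well if $K$ satisfies the weak union axiom
  \begin{equation*}
    K(X'X; Y \mid Z) = 0 \quad \Longrightarrow \quad K(X'; Y \mid XZ) = 0 \qquad \text{for all } X, X', Y, Z \in M.
  \end{equation*}
\end{corollary}

\begin{proof}
  The chain rule gives $K(X_A \mid X_C) = h(A \cup C) - h(C)$, and hence $K(X_A; X_B \mid X_C) = h(A; B \mid C)$.
  The first claim is thus Theorem~\ref{thm:set_functions}.

  Apart from the sum formula, the proof of Proposition~\ref{pro:fcmi} needs the action only for Equation~\eqref{eq:more_conditioning}.
  Start from $h(L_i; L_i' \mid J) = 0$.
  Since $X_{L_i} = X_{L_i} X_{L_i \cap C}$, weak union lets us add $L_i \cap C$ to the conditioning set.
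  By symmetry, we can then add $L_i' \cap C$.
  The resulting set is $C$, so $h(L_i; L_i' \mid C) = 0$, as required.
\end{proof}

\begin{example}\label{exa:no_separoid}
  The extra hypothesis in the second claim cannot be omitted.
  Let $M = 2^{[3]}$ under union, $X_i = \{i\}$, and $G = \mathbb{Z}$.
  Set $\mu(\{1,2\}) = 1$, $\mu(\{1,3\}) = -1$, and $\mu = 0$ otherwise.
  Define $h$ by Equation~\eqref{eq:atoms}, and put $K(A \mid C) \coloneqq h(A \cup C) - h(C)$.
  Then $h(\{1\}; \{2,3\} \mid \emptyset) = 1 - 1 = 0$, although $\mu(\{1,2\}) \neq 0$.
  So the equivalence in Proposition~\ref{pro:fcmi} fails for $J = \emptyset$, $L_1 = \{1\}$, and $L_2 = \{2,3\}$.
\end{example}

\section{Discussion}\label{sec:discussion}

\subsection{Major Findings: What the Characterization Depends On}

The proof in \citet{Lang2026} translates the Markov property into mutual independences at cutsets (Propositions~3.2 and~3.5 there).
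It characterizes these by atoms (Theorem~4.21) with the help of dual total correlation (Theorem~4.15).
These steps rely in turn on the separoid axioms (Proposition~4.8) and on subset determination (Theorem~4.1).
The classical result for a fixed distribution is then recovered by restricting to families of distributions that are stable under conditioning (Section~5 and Appendix~D).
For the purpose of characterizing Markov random fields, Section~\ref{sec:proof} and Corollary~\ref{cor:yeung} replace all of these steps.

Example~\ref{exa:no_separoid} explains the difference.
To pass from a \emph{single} vanishing sum to the vanishing of its terms, one needs additional structure, such as inequalities or the monoid action.
A Markov random field supplies a vanishing sum for \emph{every} disconnected set, and these sums can be resolved one after another.
The intermediate statement about mutual independences thus needs stronger hypotheses than the theorem it was used to prove.

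\subsection{The Relation to Cluster Expansions and Games}

The connection to the work credited in the introduction can be made exact.
Put $v(W) \coloneqq h([n]) - h([n] \setminus W)$.
By Equation~\eqref{eq:triangular}, $\mu$ is the M\"obius transform of $v$.
If $A, B, C$ partition $[n]$, then
\begin{equation*}
  h(A; B \mid C) = v(A \cup B) - v(A) - v(B).
\end{equation*}
By Remark~\ref{rem:one_each}, the Markov property therefore says that $v$ is additive on disjoint vertex sets with no edge between them.
For real-valued $h$, this makes $v$ an extensive property of clusters, or a graph-restricted game, and the $\mu(W)$ are its cluster weights, or dividends.
In that case, Theorem~\ref{thm:set_functions} is a reformulation of the known vanishing results in \citet{Owen1986} and \citet{Tang2013}, together with their easy converse.

\subsection*{Conclusion}

For any finite graph, the global Markov property and the vanishing of the disconnected atoms are two equivalent systems of linear equations with integer coefficients.
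One sum formula and a minimal counterexample establish this over every abelian group, which covers both the abstract and the classical characterization of Markov random fields.

\begin{thebibliography}{13}

\bibitem[Chan et~al.(2020)]{Chan2020}
T.~H. Chan, Q.~Chen, and R.~W. Yeung.
Characterisation of conditional independence structures for polymatroids using vanishing sets.
\emph{Kybernetika}, 56(6):1022--1044, 2020.

\bibitem[Cover and Thomas(2006)]{Cover2006}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}.
Wiley, second edition, 2006.

\bibitem[Grimmett(1973)]{Grimmett1973}
G.~R. Grimmett.
A theorem about random fields.
\emph{Bulletin of the London Mathematical Society}, 5(1):81--84, 1973.

\bibitem[Hu(1962)]{Hu1962}
K.~T. Hu.
On the amount of information.
\emph{Theory of Probability and Its Applications}, 7(4):439--447, 1962.

\bibitem[Kawabata and Yeung(1992)]{Kawabata1992}
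T.~Kawabata and R.~W. Yeung.
The structure of the $I$-measure of a Markov chain.
\emph{IEEE Transactions on Information Theory}, 38(3):1146--1149, 1992.

\bibitem[Ke and Chen(2026)]{Ke2026}
H.~Ke and Q.~Chen.
Shannon-tightness of Markov random fields.
arXiv:2612.28073, 2026.

\bibitem[Lang et~al.(2025)]{Lang2025}
L.~Lang, P.~Baudot, R.~Quax, and P.~Forr\'e.
Information decomposition diagrams applied beyond Shannon entropy: A generalization of Hu's theorem.
\emph{Compositionality}, 7(1), 2025. arXiv:2202.09393.

\bibitem[Lang et~al.(2026)]{Lang2026}
L.~Lang, C.~de Mulatier, R.~Quax, and P.~Forr\'e.
Abstract Markov random fields.
\emph{Compositionality}, 8(1), 2026. arXiv:2407.02134.

\bibitem[Owen(1986)]{Owen1986}
G.~Owen.
Values of graph-restricted games.
\emph{SIAM Journal on Algebraic and Discrete Methods}, 7(2):210--220, 1986.

\bibitem[Tang et~al.(2013)]{Tang2013}
B.~Tang, E.~Khatami, and M.~Rigol.
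A short introduction to numerical linked-cluster expansions.
\emph{Computer Physics Communications}, 184(3):557--564, 2013. arXiv:1207.3366.

\bibitem[Yeung(1991)]{Yeung1991}
R.~W. Yeung.
A new outlook on Shannon's information measures.
\emph{IEEE Transactions on Information Theory}, 37(3):466--474, 1991.

\bibitem[Yeung et~al.(2002)]{Yeung2002}
R.~W. Yeung, T.~T. Lee, and Z.~Ye.
Information-theoretic characterizations of conditional mutual independence and Markov random fields.
\emph{IEEE Transactions on Information Theory}, 48(7):1996--2011, 2002.

\bibitem[Yeung et~al.(2019)]{Yeung2019}
R.~W. Yeung, A.~Al-Bashabsheh, C.~Chen, Q.~Chen, and P.~Moulin.
On information-theoretic characterizations of Markov random fields and subfields.
\emph{IEEE Transactions on Information Theory}, 65(3):1493--1511, 2019.

\end{thebibliography}

\end{document}
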